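\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}_{\kappa}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Stabilizing Unknown Linear Systems without Resets\\ via Policy Gradient with Growing Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient (PG) methods can stabilize an unknown linear system by slowly raising a discount factor, but the existing guarantees need a simulator that is reset after every rollout. We show that resets are unnecessary. When the exploration signal grows geometrically, the state measured in units of that signal obeys the damped dynamics of the discounted problem. This yields a direct adaptive controller: online REINFORCE with an eligibility trace and weight decay, updated once per time step. It is given a bound $\kappa$ on the norms of the system matrices and of the optimal value matrix, and bounds on the initial state and the disturbance. Along one trajectory of a plant with $m$ inputs, its gain becomes stabilizing within $\mathrm{poly}(m,\kappa)$ steps and stays so, for every state dimension and without controllability. The plant may drift forever and have unmodeled dynamics, both at inverse-polynomial levels. For time-invariant plants we also obtain a finite $\ell_2$ gain without a disturbance bound, and output-feedback stabilization of stabilizable and detectable systems of unknown order, given a bound on their conditioning. No assumption is made on zeros, relative degree or high-frequency gain. The inputs must be unconstrained, since the state overshoots by a factor of up to $\exp(\mathrm{poly}(m,\kappa))$. An overshoot exponential in $m$ is known to be unavoidable, but our exponent is far above that lower bound.
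\end{abstract}

\section{Introduction}

Policy gradient (PG) methods adjust a feedback law from observed costs and never build a model of the plant. Their theory is most developed for the Linear Quadratic Regulator (LQR), where they converge to the optimal gain from any stabilizing one \cite{fazel}. A stabilizing gain can itself be found by PG, by starting with a small discount factor and raising it to one \cite{perdomo,zhao}. However, the gains tested along the way do not stabilize the plant. The discount keeps their costs finite, and a simulator discards each diverging state and draws a new one. A running plant offers no such reset.

This paper asks whether PG can stabilize the plant on which it is running. Our answer rests on a physical realization of the discount factor. If the amplitude of the exploration signal is multiplied by $1/\sqrt{\gamma}$ at each step, then the ratio of the state to that amplitude follows the damped system $(\sqrt\gamma A,\sqrt\gamma B)$. Raising $\gamma$ amounts to slowing the growth of the exploration. We prove that the simplest online PG update keeps up with this process, although it can excite the plant only through the inputs.

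\subsection{Related work}

\textbf{Policy optimization methods.} The analysis of Fazel et al.\ \cite{fazel} assumes a stabilizing initial gain and an initial state with positive definite covariance; see \cite{liu} on weak excitation. Cassel and Koren \cite{cassel} run PG on a single trajectory, again from a stabilizing gain. Receding-horizon PG \cite{rhpg,moghaddam} needs no such gain, but uses independent rollouts. Our update is the REINFORCE rule \cite{williams} in the online form studied by Baxter and Bartlett \cite{baxter}.

\textbf{Model-based methods.} Stabilization on one trajectory is possible by identification. Chen and Hazan \cite{chen} identify a strongly controllable plant using exponentially growing inputs. They also show that every controller suffers an overshoot $2^{\Omega(m)}$ on some plant with $B=I_m$ and $\|A\|$ bounded by an absolute constant. Excitation that scales with the state goes back at least to Kreisselmeier and Smith \cite{kreisselmeier}. Under spectral conditions, Hu, Wierman and Qu \cite{hu} shorten the identification by learning only the unstable subspace. Indirect adaptive control can follow slowly varying plants \cite{middleton}. For fully actuated plants, Ghai et al.\ \cite{ghai} give an efficient controller with finite $\ell_2$ gain whose tolerance to model misspecification is inverse-polynomial in the dimension.

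\textbf{Direct data-driven and adaptive methods.} The methods of \cite{depersis,lamperski} compute a stabilizing gain from recorded data that are exciting in all state and input directions. Classical direct adaptive laws are as cheap as PG, but their global theory assumes a minimum-phase plant and information on the delays and the high-frequency gain \cite{goodwin}. These assumptions have been removed by estimating additional parameters under persistent excitation \cite{elliott}, or by searching densely through all controllers \cite{martensson}. For gradient laws such as the MIT rule, averaging gives stability near a stabilizing controller \cite{averaging}. We borrow the averaging method, as well as the leakage term of \cite{ioannou}, which in learning is called weight decay.

\textbf{Discounting methods.} The equivalence between exponentially weighted costs and rescaled dynamics is classical \cite{moore}. Lamperski \cite{lamperski} and Perdomo, Umenberger and Simchowitz \cite{perdomo} use it for stabilization. The latter remark that damped rollouts may be infeasible on a physical system. Our starting point is the work of Zhao, Fu and You \cite{zhao}. They view stabilization as an interplay between the gradient, which moves the gain away from the boundary of the finite-cost region, and the discount factor, which moves that boundary. They derive an explicit discount rule from a Lyapunov argument, and their experiments use one gradient step per discount factor. Later work exploits the unstable subspace \cite{toso} and treats static output feedback \cite{zhangsof}. All of these PG guarantees use resets.

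\subsection{Contribution}

We give a PG controller that stabilizes a stabilizable linear plant along a single trajectory, starting from the zero gain (Theorem~\ref{thm:main}). It needs a bound $\kappa$ on $\|[A\ B]\|$ and on the optimal LQR value matrix, and bounds on the initial state and the disturbance. To our knowledge, this is the first PG guarantee that needs neither resets nor a stabilizing initial gain. The result has three further features.

First, the learning time is polynomial in $\kappa$ and the number $m$ of inputs. It does not depend on the state dimension $n$, a controllability constant or an eigenvalue gap. The controller adapts two $m\times n$ matrices, so an update costs no more than a constant times the evaluation of the feedback.

Second, the guarantee holds for all time and in the worst case. One periodic exploration sequence works for every plant in the class and every bounded disturbance. The plant may drift at an inverse-polynomial rate, with unlimited total variation, and may have unmodeled dynamics of inverse-polynomial size. For time-invariant plants, a supervised version has finite $\ell_2$ gain with an inverse-polynomial robustness margin (Theorem~\ref{thm:l2}). In contrast to \cite{ghai}, full actuation is not required.

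Third, the same law applied to past inputs and outputs stabilizes any stabilizable and detectable time-invariant plant, given bounds on its conditioning, initial state and noise (Theorem~\ref{thm:output}). It is thus a direct gradient law for multivariable, non-minimum-phase plants of unknown order, and its learning time does not depend on the order.

These are theoretical guarantees. The polynomials have high degree, the inputs are unconstrained, and the overshoot is exponential in the learning time. For a small and well-controllable plant, the overshoot bound of \cite{chen} is much smaller.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(x,u)$ for a stacked vector. For a matrix power series $X=\sum_{t\ge0}X_tq^t$, let $\|X\|_1=\sum_t\|X_t\|$ and $\|X\|_2^2=\sum_t\|X_t\|_F^2$. The norm $\|\cdot\|_1$ is submultiplicative. By Young's inequality, $\|XY\|_2$ is at most $\|X\|_1\|Y\|_2$ and at most $\|X\|_2\|Y\|_1$.

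\section{Problem Formulation}

We control one trajectory of
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
\end{equation}
where the matrices $\Theta_t=[A_t\ B_t]$ and the disturbance $w_t$ are unknown. The stage cost is $\|x\|^2+\|u\|^2$. Other positive definite weights reduce to this one by a change of coordinates.

For a stabilizable pair $\Theta=[A\ B]$, let $P^*$ and $K^*$ be the optimal LQR value matrix and gain. For $\kappa\ge2$, define
\[
\cP=\{\Theta:\ \Theta\text{ is stabilizable},\ \|\Theta\|\le\kappa,\ \|P^*\|\le\kappa\}.
\]
Every stabilizable pair lies in some $\cP$. The controller has a small parameter $h$, with $1/h$ an integer, which also sets the tolerated drift and model error.

\begin{assum}\label{as:plant}
For all $t$, we have $\Theta_t\in\cP$ and $\|\Theta_{t+1}-\Theta_t\|\le h^9$.
\end{assum}

\begin{assum}\label{as:dist}
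There are known $\bar x>0$ and $\bar w\ge0$ such that $\|x_0\|\le\bar x$ and
\[
\|w_t\|\le\bar w+(1-h)^t\bar x+h^2\max_{0\le k\le t}(1-h)^k\|(x_{t-k},u_{t-k})\|.
\]
\end{assum}

A constant plant in $\cP$ with $\|w_t\|\le\bar w$ meets these conditions for every $h$. The last term in Assumption~\ref{as:dist} allows nonlinear and dynamic model errors.

If $M=A-BK$ has spectral radius below one, let
\[
P_K=\sum_{t\ge0}(M^t)^\top(I+K^\top K)M^t,\qquad
\Sigma_K=\sum_{t\ge0}M^tBB^\top(M^t)^\top,
\]
and set $J(K;\Theta)=\Tr(B^\top P_KB)$. Up to the additive constant $m$, this is the average cost when unit white noise is added to the input. Its minimum $J^*(\Theta)$ is attained at $K^*$. With $\Delta=K-K^*$ and $H=I+B^\top P^*B$, the standard gradient and cost-difference formulas \cite{fazel} read
\begin{align}
\nabla J(K;\Theta)&=2(K-B^\top P_KM)\Sigma_K,\label{eq:grad}\\
J(K;\Theta)-J^*(\Theta)&=\sum_{t\ge0}\|H^{1/2}\Delta M^tB\|_F^2.\label{eq:gap}
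\end{align}

Throughout, we fix
\[
\tau=\lceil2\kappa\log(48\sqrt m\,\kappa^3)\rceil,\qquad 0<\eps\le\eps_0:=\frac1{81\tau},
\]
\[
\Lambda=\frac{m\kappa}{\eps},\qquad \mu=\frac1{4\Lambda},\qquad \Gamma=2\sqrt{m\kappa},\qquad S=18\sqrt m\,\kappa^5 .
\]
The symbol $\cO(y)$ denotes a quantity of norm at most $\Lambda^{p'}y$ for an absolute constant $p'$. In particular, it hides no dependence on $n$, $h$, time or the plant. For $m\times n$ matrices the norm is the Frobenius norm. We assume that
\begin{equation}\label{eq:h}
h\le\Lambda^{-p},
\end{equation}
where the absolute constant $p$ is chosen last, sufficiently larger than the finitely many exponents $p'$ in the proofs. With $\eps=\eps_0$, one may take $1/h$ polynomial in $m$ and $\kappa$.

\section{Policy gradient and growing exploration}

We first show how the plant realizes a discount factor. We then find a set of uniformly stable gains that gradient descent cannot leave.

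\begin{lemma}\label{lem:gauge}
Let $s_t>0$ and $u_t=-K_tx_t+s_t\eta_t$. Put $z_t=x_t/s_t$, $v_t=u_t/s_t$ and $\gamma_t=(s_t/s_{t+1})^2$. Then
\[
z_{t+1}=\sqrt{\gamma_t}\,(A_tz_t+B_tv_t)+w_t/s_{t+1},\qquad v_t=-K_tz_t+\eta_t .
\]
Moreover, $\Theta\in\cP$ implies $\sqrt\gamma\,\Theta\in\cP$ for $0\le\gamma\le1$.
\end{lemma}

\begin{proof}
The first claim follows on dividing \eqref{eq:sys} by $s_{t+1}$. For the second, let $M_*=A-BK^*$. The gain $K^*$ stabilizes $\sqrt\gamma\,\Theta$, with value matrix $\sum_t\gamma^t(M_*^t)^\top(I+K^{*\top}K^*)M_*^t\preceq P^*$.
\end{proof}

Lemma~\ref{lem:gauge} supplies the damping, but it does not supply initial states with unit covariance. The analyses in \cite{perdomo,zhao} use those states to bound $\|P_K\|$ by the cost and to obtain gradient dominance. Here $\Sigma_K$ may be singular, and $J$ does not even bound the gain. For example, if $A=0$ and $B=[1\ \,0]^\top$, every gain $[0\ \,k]$ minimizes $J$. We therefore work with
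\[
V(K;\Theta)=J(K;\Theta)-J^*(\Theta)+\mu\|K\|_F^2,\qquad
\cT(\Theta)=\{K\text{ stabilizing}:V(K;\Theta)\le\eps\}.
\]

For $\Theta\in\cP$, the equation $P^*=I+K^{*\top}K^*+M_*^\top P^*M_*$ gives $I\preceq P^*\preceq\kappa I$, $K^{*\top}K^*\preceq\kappa I$ and $M_*^\top P^*M_*\preceq(1-1/\kappa)P^*$. Hence
\begin{equation}\label{eq:opt}
\|K^*\|_F^2\le m\kappa,\qquad \|M_*^t\|\le\sqrt\kappa\,\Big(1-\frac1{2\kappa}\Big)^t .
\end{equation}
In particular, $V(K^*;\Theta)\le\eps/4$ and $K^*\in\cT(\Theta)$. Introduce the series
\[
\Phi=\sum_{t\ge0}M^tq^{t+1},\qquad \Phi_*=\sum_{t\ge0}M_*^tq^{t+1},\qquad D=\Delta\Phi B,\qquad D_*=\Delta\Phi_*B .
\]
Since $M_*-M=B\Delta$, the resolvent identity gives
\begin{equation}\label{eq:res}
\Phi_*-\Phi=\Phi_*B\Delta\Phi=\Phi B\Delta\Phi_*,\qquad I-D=(I+D_*)^{-1}.
\end{equation}

\begin{lemma}\label{lem:tube}
Let $\Theta\in\cP$ and $K\in\cT(\Theta)$. Then $\|K\|_F\le\Gamma$, $\|D_*\|_1\le1/4$, $\|D\|_1\le1/3$, and
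\begin{equation}\label{eq:S}
\sum_{t\ge0}\|M^t\|\le S,\qquad \sum_{t\ge0}(t+1)\|M^t\|\le S^2 .
\end{equation}
\end{lemma}

\begin{proof}
From $\mu\|K\|_F^2\le\eps$ we get $\|K\|_F\le\Gamma$, and so $\|\Delta\|\le3\sqrt{m\kappa}$.

By \eqref{eq:gap} and $H\succeq I$, we have $\|D\|_2^2\le\eps$. The norms of the coefficients of $D$ of degree at most $\tau$ therefore sum to at most $\sqrt{\tau\eps}\le1/9$. Let $b$ be the corresponding sum for $D_*$. Truncating the identity $D_*=D+DD_*$ at degree $\tau$ gives $b\le(1+b)/9$, that is, $b\le1/8$. By \eqref{eq:opt}, the remaining coefficients of $D_*$ contribute at most
\[
\|\Delta\|\,\|B\|\sum_{t\ge\tau}\|M_*^t\|\le6\sqrt m\,\kappa^3e^{-\tau/(2\kappa)}\le\frac18 .
\]
Thus $\|D_*\|_1\le1/4$, and the Neumann series in \eqref{eq:res} gives $\|D\|_1\le1/3$.

Next, \eqref{eq:res} yields $\Phi B=\Phi_*B(I-D)$, and hence $\Phi=\Phi_*-\Phi_*B(I-D)\Delta\Phi_*$. Since $\|\Phi_*\|_1\le2\kappa^{3/2}$,
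\[
\|\Phi\|_1\le2\kappa^{3/2}+16\sqrt m\,\kappa^{9/2}\le S .
\]
The last claim follows by summing $(t+1)\|M^t\|\le\sum_{j=0}^t\|M^j\|\|M^{t-j}\|$ over $t$.
\end{proof}

The next result replaces gradient dominance. It involves no lower bound on $\Sigma_K$.

\begin{theorem}\label{thm:inward}
Let $\Theta\in\cP$ and $K\in\cT(\Theta)$. Then
\begin{equation}\label{eq:star}
\langle\nabla J(K;\Theta),K-K^*\rangle\ge J(K;\Theta)-J^*(\Theta).
\end{equation}
If in addition $V(K;\Theta)\ge\eps/2$, then $\|\nabla V(K;\Theta)\|_F^2\ge\mu\eps$.
\end{theorem}

\begin{proof}
For $\sigma$ near $1$, the gain $K^*+\sigma\Delta$ is stabilizing. By \eqref{eq:gap} and \eqref{eq:res}, its excess cost is $\|H^{1/2}D(\sigma)\|_2^2$, where $D(\sigma)=I-(I+\sigma D_*)^{-1}$. As $\|D_*\|_1\le1/4$, this series is differentiable in $\sigma$ in the norm $\|\cdot\|_1$, with
\[
D'(1)=(I+D_*)^{-1}D_*(I+D_*)^{-1}=D-D^2 .
\]
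Young's inequality now gives
\[
\langle\nabla J,\Delta\rangle=2\langle H^{1/2}D,\ H^{1/2}D-H^{1/2}D^2\rangle\ge2(1-\|D\|_1)\|H^{1/2}D\|_2^2 .
\]
Since $\|D\|_1\le1/3$, this proves \eqref{eq:star}.

Using $2\langle K,\Delta\rangle=\|K\|_F^2-\|K^*\|_F^2+\|\Delta\|_F^2$, we obtain
\[
\langle\nabla V,\Delta\rangle\ge V-\eps/4+\mu\|\Delta\|_F^2 .
\]
If $V\ge\eps/2$, then $\Delta\ne0$, and the right side is at least $\eps/4+\mu\|\Delta\|_F^2\ge\sqrt{\mu\eps}\,\|\Delta\|_F$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We also need the following regularity statement, which is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:smooth}
There is $\varrho>0$ with $1/\varrho=\cO(1)$ such that the following holds for all $\Theta\in\cP$ and $K\in\cT(\Theta)$. On the set of pairs $(K',\Theta')$ with $\|K'-K\|_F\le\varrho$ and $\|\Theta'-\Theta\|\le\varrho$, we have $\sum_t\|(A'-B'K')^t\|\le2S$, and both $J$ and $\nabla J$ are $\cO(1)$ and $\cO(1)$-Lipschitz. If also $\Theta'\in\cP$, then $J^*(\Theta')-J^*(\Theta)=\cO(\|\Theta'-\Theta\|)$.
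\end{lemma}

\section{Main Results}

The controller is Algorithm~\ref{alg}. Its gain update is the REINFORCE rule for the normalized signals, with trace decay $1-h$ and weight decay $\mu$. During the first $T$ steps the amplitude is $s_t=s_0T^t/t!$, which realizes the discount factors $\gamma_t=((t+1)/T)^2$. Afterwards the amplitude decays to a floor set by the disturbance.

\begin{algorithm}[t]
\caption{Policy gradient with growing exploration}\label{alg}
\KwIn{Parameters $h$ and $\mu$, bounds $\bar x$ and $\bar w$, and a dither $\eta_t\in\{\pm1\}^m$.}
Set $T=h^{-9}$, $K_0=0$, $E_{-1}=0$ and $s_0=(\bar x+\bar w)/h^2$\;
\For{$t=0,1,\dots$}{
Observe $x_t$ and apply $u_t=-K_tx_t+s_t\eta_t$\;
Compute the normalized cost $c_t=(\|x_t\|^2+\|u_t\|^2)/s_t^2$\;
Update the trace $E_t=(1-h)E_{t-1}+\eta_tx_t^\top/s_t$\;
Update the gain $K_{t+1}=K_t+h^8(c_tE_t-2\mu K_t)$\;
Set $s_{t+1}=Ts_t/(t+1)$ if $t<T$, and $s_{t+1}=\max\{(1-h^2)s_t,\ \bar w/h^2\}$ otherwise\;
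}
\end{algorithm}

With a frozen gain and no disturbance, the steady-state update is a quartic form in the dither. It is therefore enough for the dither to imitate the fourth moments of random signs. Let $N=h^{-5}$, and let $\zeta_{t,i}$ be independent uniform signs.

\begin{definition}
An $N$-periodic sequence $\eta_t\in\{\pm1\}^m$, $t\in\mathbb Z$, is \emph{balanced} if
\[
\Big|\frac1N\sum_{t=1}^N\prod_{j=1}^4\eta_{t-k_j,i_j}-\mathbb E\prod_{j=1}^4\zeta_{-k_j,i_j}\Big|\le h^2
\]
for all coordinates $i_1,\dots,i_4$ and all lags $0\le k_1,\dots,k_4<h^{-3}$.
\end{definition}

\begin{lemma}\label{lem:dither}
The periodic extension of $N$ independent uniform sign vectors is balanced with probability at least $1-2m^4h^{-12}e^{-1/(32h)}$.
\end{lemma}

The proof is in Appendix~\ref{app:tech}. Under \eqref{eq:h} this probability is close to one. Balance does not involve the plant and can be checked beforehand in time polynomial in $1/h$. From now on the dither is balanced, and every statement is deterministic.

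We first compute the average update for a frozen gain and plant.

\begin{lemma}\label{lem:avg}
Let $\Theta\in\cP$ and $K\in\cT(\Theta)$. Define the periodic signals
\[
\bar z_t=\sum_{k\ge1}M^{k-1}B\eta_{t-k},\qquad \bar v_t=\eta_t-K\bar z_t,\qquad
\bar E_t=\sum_{j\ge0}(1-h)^j\eta_{t-j}\bar z_{t-j}^\top,
\]
and $\bar c_t=\|(\bar z_t,\bar v_t)\|^2$. Then $\frac1N\sum_{t=1}^N\bar c_t\bar E_t=-\nabla J(K;\Theta)+\cO(h)$.
\end{lemma}

\begin{proof}
Write $(\bar z_t,\bar v_t)=\sum_{k\ge0}\sum_{i=1}^mg_{k,i}\eta_{t-k,i}$. By \eqref{eq:S}, $\sum_{k,i}(k+1)\|g_{k,i}\|=\cO(1)$. The product $\bar c_t\bar E_t$ is a sum of monomials
\[
\eta_{t-k_1,i_1}\,\eta_{t-k_2,i_2}\,\eta_{t-j,i_3}\,\eta_{t-j-k_4,i_4},
\]
whose matrix coefficients have Frobenius norm at most $(1-h)^j\|g_{k_1,i_1}\|\|g_{k_2,i_2}\|\|g_{k_4,i_4}\|$. These norms sum to $\cO(h^{-1})$. When each is weighted by $k_1+k_2+j+k_4$, they sum to $\cO(h^{-2})$. Hence the monomials with some lag at least $h^{-3}$ have total coefficient norm $\cO(h)$. Balance applies to all the others. So the period average differs by $\cO(h)$ from the expectation of the same expression with $\zeta$ in place of $\eta$.

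We compute this expectation, keeping the notation for the signals driven by $\zeta$. The vector $\bar z_{t-j}$ has covariance $\Sigma_K$ and is independent of $\zeta_{t-j},\dots,\zeta_t$. Odd moments of $\zeta$ vanish. With $Q_K=I+K^\top K$, it follows that
\[
\mathbb E[\bar c_t\zeta_t\mid\bar z_t]=-2K\bar z_t,\qquad
\mathbb E[\bar c_t\zeta_{t-j}\mid\bar z_{t-j}]=2B^\top(M^{j-1})^\top Q_KM^j\bar z_{t-j}\quad(j\ge1).
\]
Consequently,
\[
\mathbb E[\bar c_t\bar E_t]=-2(K-B^\top\hat PM)\Sigma_K,\qquad
\hat P=\sum_{j\ge0}(1-h)^{j+1}(M^j)^\top Q_KM^j .
\]
Finally, $\|P_K-\hat P\|\le h\|Q_K\|\sum_j(j+1)\|M^j\|^2\le h\|Q_K\|S^3$. Comparing with \eqref{eq:grad} proves the claim.
\end{proof}

Next we show that the update follows any slowly moving plant that starts near zero.

\begin{lemma}\label{lem:track}
Consider the recursion
\begin{align*}
z_{t+1}&=\tilde A_tz_t+\tilde B_tv_t+\omega_t,& v_t&=-K_tz_t+\eta_t,\\
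E_t&=(1-h)E_{t-1}+\eta_tz_t^\top,& K_{t+1}&=K_t+h^8(c_tE_t-2\mu K_t),
\end{align*}
with $c_t=\|(z_t,v_t)\|^2$, $K_0=0$, $E_{-1}=0$ and $\|z_0\|\le1$. Suppose that $\tilde\Theta_t=[\tilde A_t\ \tilde B_t]\in\cP$, that $\|\tilde\Theta_0\|$ and all $\|\tilde\Theta_{t+1}-\tilde\Theta_t\|$ are at most $2\kappa h^9$, and that
\begin{equation}\label{eq:omega}
\|\omega_t\|\le4\kappa h^2\Big(1+\max_{k\le t}\|(z_k,v_k)\|\Big).
\end{equation}
Then, for all $t\ge0$, we have $\|(z_t,v_t)\|\le1/h$, $\|K_t\|_F\le\Gamma+1$, and
\[
\sum_{j\ge0}\|(\tilde A_t-\tilde B_tK_t)^j\|\le2S,\qquad J(K_t;\tilde\Theta_t)\le J^*(\tilde\Theta_t)+2\eps .
\]
\end{lemma}

\begin{proof}
Put $Z_0=S(\kappa\sqrt m+2)$ and $Z=2SZ_0$. Call a time $t$ \emph{regular} if $\|z_t\|\le Z$ and $\|K_t\|_F\le\Gamma+1$. We prove by induction over $t_0=0,N,2N,\dots$ that
\begin{equation}\label{eq:ind}
K_{t_0}\in\cT(\tilde\Theta_{t_0}),\qquad \|z_{t_0}\|\le Z_0,\qquad\text{all times }t\le t_0\text{ are regular}.
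\end{equation}
For $t_0=0$, the bound $\|\tilde\Theta_0\|\le1/2$ shows that the zero gain is stabilizing, with $V(0;\tilde\Theta_0)\le2m\|\tilde\Theta_0\|^2\le\eps$.

Now assume \eqref{eq:ind}. Write $K=K_{t_0}$, $\Theta=[A\ B]=\tilde\Theta_{t_0}$, $M=A-BK$ and $t_1=t_0+N$. For $t_0\le t\le t_1$ we have $\|\tilde\Theta_t-\Theta\|\le2\kappa h^4$.

\emph{Step 1: the signals stay bounded.} Suppose that all times up to some $t\in[t_0,t_1)$ are regular. For $j\le t$, the quantities $v_j$ and $c_j$ are $\cO(1)$, the trace $E_j$ is $\cO(h^{-1})$, and $\omega_j=\cO(h^2)$. Hence
\[
K_j-K=\cO(Nh^8h^{-1})=\cO(h^2),\qquad t_0\le j\le t+1 .
\]
In particular, $\|K_{t+1}\|_F\le\Gamma+1$. It also follows that
\begin{equation}\label{eq:frozen}
z_{j+1}=Mz_j+B\eta_j+r_j,\qquad r_j=\cO(h^2),\qquad t_0\le j\le t .
\end{equation}
Thus $\|r_j\|\le1$, and \eqref{eq:S} gives
\[
\|z_{t+1}\|\le\|M^{t+1-t_0}\|Z_0+S(\kappa\sqrt m+1)\le Z .
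\]
So $t+1$ is regular, and by induction so are all times up to $t_1$. Since $\|M^N\|Z_0\le S^2Z_0/N\le1$, the same inequality gives $\|z_{t_1}\|\le Z_0$.

\emph{Step 2: one period is a gradient step.} We compare with the periodic signals of Lemma~\ref{lem:avg}. All sums in this step run over $t_0\le t<t_1$. By \eqref{eq:frozen} and \eqref{eq:S},
\[
\sum\|z_t-\bar z_t\|\le S\Big(\|z_{t_0}-\bar z_{t_0}\|+\sum\|r_t\|\Big)=\cO(Nh^2).
\]
Since $v_t-\bar v_t=-K(z_t-\bar z_t)+\cO(h^2)$, we also have $\sum|c_t-\bar c_t|=\cO(Nh^2)$. The recursion for the trace gives
\[
\sum\|E_t-\bar E_t\|_F\le\frac1h\Big(\|E_{t_0-1}-\bar E_{t_0-1}\|_F+\sqrt m\sum\|z_t-\bar z_t\|\Big)=\cO(Nh).
\]
As $E_t=\cO(h^{-1})$ and $\bar c_t=\cO(1)$, we conclude that $\sum\|c_tE_t-\bar c_t\bar E_t\|_F=\cO(Nh)$. Lemma~\ref{lem:avg} and $Nh^8=h^3$ now yield
\begin{equation}\label{eq:step}
K_{t_1}=K-h^3\nabla V(K;\Theta)+\cO(h^4).
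\end{equation}

\emph{Step 3: the gain stays in $\cT$.} The pair $(K_{t_1},\tilde\Theta_{t_1})$ lies in the neighborhood of Lemma~\ref{lem:smooth}. Hence $K_{t_1}$ stabilizes $\tilde\Theta_{t_1}$. By that lemma and \eqref{eq:step},
\[
V(K_{t_1};\tilde\Theta_{t_1})=V(K_{t_1};\Theta)+\cO(h^4)=V(K;\Theta)-h^3\|\nabla V(K;\Theta)\|_F^2+\cO(h^4).
\]
If $V(K;\Theta)<\eps/2$, the right side is at most $\eps$. Otherwise Theorem~\ref{thm:inward} bounds it by $\eps-h^3\mu\eps+\cO(h^4)$, which is at most $\eps$ by \eqref{eq:h}. This proves \eqref{eq:ind} at $t_1$.

All times are therefore regular, so $\|(z_t,v_t)\|=\cO(1)\le1/h$. Each pair $(K_t,\tilde\Theta_t)$ is within $\cO(h^2)$ of its value at the start of the period. The last two claims thus follow from Lemma~\ref{lem:smooth}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $p$ with the following property. Let $\kappa\ge2$, $0<\eps\le\eps_0$ and $h\le(m\kappa/\eps)^{-p}$, and let the dither be balanced. For every state dimension, and every plant and disturbance satisfying Assumptions~\ref{as:plant} and~\ref{as:dist}, Algorithm~\ref{alg} has these properties.
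\begin{enumerate}
\item[(a)] For all $t\ge T=h^{-9}$, the gain $K_t$ stabilizes $(A_t,B_t)$, with
\[
\sum_{j\ge0}\|(A_t-B_tK_t)^j\|\le36\sqrt m\,\kappa^5,\qquad J(K_t;\Theta_t)\le J^*(\Theta_t)+2\eps .
\]
\item[(b)] For all $t\ge0$,
\[
\|(x_t,u_t)\|\le\frac{s_t}{h}\le h^{-3}\max\Big\{e^T(1-h^2)^{\max\{t-T,0\}}(\bar x+\bar w),\ \bar w\Big\}.
\]
In particular, $\limsup_t\|x_t\|\le h^{-3}\bar w$, and $x_t\to0$ exponentially if $\bar w=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a_t=\min\{1,(t+1)/T\}$ and $\tilde\Theta_t=a_t\Theta_t$. By Lemma~\ref{lem:gauge}, $\tilde\Theta_t\in\cP$. Also $\|\tilde\Theta_0\|\le\kappa h^9$ and $\|\tilde\Theta_{t+1}-\tilde\Theta_t\|\le(\kappa+1)h^9$. The normalized signals satisfy the recursion of Lemma~\ref{lem:track}, with $\|z_0\|\le1$ and
\[
\omega_t=\Big(\frac{s_t}{s_{t+1}}-a_t\Big)(A_tz_t+B_tv_t)+\frac{w_t}{s_{t+1}} .
\]
The factor in parentheses is zero for $t<T$ and lies in $[0,2h^2]$ afterwards.

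The amplitude always satisfies $s_t\ge\bar w/h^2$ and $s_{t+1}\ge(1-h)s_t$. Hence $(1-h)^ks_{t-k}\le s_t\le2s_{t+1}$ and $(1-h)^t\bar x\le h^2s_t$. Assumption~\ref{as:dist} then gives
\[
\frac{\|w_t\|}{s_{t+1}}\le3h^2+2h^2\max_{k\le t}\|(z_k,v_k)\| ,
\]
so \eqref{eq:omega} holds and Lemma~\ref{lem:track} applies. Part (a) follows because $\tilde\Theta_t=\Theta_t$ for $t\ge T$. Part (b) follows from $(x_t,u_t)=s_t(z_t,v_t)$, the definition of $s_t$, and $T^t/t!\le e^T$.
\end{proof}

Part (b) bounds the actual trajectory of the time-varying closed loop, even if the plant and the disturbance are chosen with knowledge of the dither. The optimality in part (a) concerns noise in the input channel. No optimality is claimed on directions that the input cannot reach.

As an example, consider $y_{t+1}=2y_t+b_tu_t+(1-2b_t)u_{t-1}$ with state $(y_t,u_{t-1})$. These pairs are stabilizable for all $b_t\in[-1/2,1/2]$, so by compactness they lie in one class $\cP$. As $b_t$ moves slowly from $1/2$ to $-1/2$, the zero leaves the unit disc, the relative degree changes, and the high-frequency gain reverses its sign. Theorem~\ref{thm:main} covers infinitely many such passages.

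For a constant plant, boundedness needs no prior bounds at all.

\begin{corollary}
Suppose that the plant is constant and lies in $\cP$, and that $\sup_t\|w_t\|=W<\infty$, with $\kappa$ and $W$ unknown. Finitely many consecutive runs of Algorithm~\ref{alg} on the same trajectory achieve $\limsup_t\|x_t\|\le\mathrm{poly}(m,\kappa,W)$.
\end{corollary}

\begin{proof}
In run $j=1,2,\dots$, use $2^j$ in place of both $\kappa$ and $\bar w$. Take $\eps=\eps_0$ and the largest admissible $h$, and let $\bar x$ be one plus the norm of the current state. Start the next run as soon as $\|x_t\|>s_t/h$. By Theorem~\ref{thm:main}, a run with $2^j\ge\max\{\kappa,W\}$ never ends. So the last run has $2^j\le2\max\{\kappa,W\}$, and in that run $\limsup_t\|x_t\|\le h^{-3}2^j$.
\end{proof}

We now turn to partially observed plants,
\begin{equation}\label{eq:po}
\xi_{t+1}=A\xi_t+Bu_t+d_t,\qquad y_t=C\xi_t+e_t .
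\end{equation}
For $\nu\ge2$, call \eqref{eq:po} \emph{$\nu$-conditioned} if there are matrices $F$ and $L$ such that $A,B,C,F,L$ have norm at most $\nu$ and
\[
\|(A-BF)^t\|,\ \|(A-LC)^t\|\le\nu(1-1/\nu)^t\qquad(t\ge0).
\]
Every stabilizable and detectable plant is $\nu$-conditioned for some $\nu$. The controller knows $\nu$, but not $F$, $L$ or the dimension of $\xi_t$. In place of the state it uses the history
\[
x_t=(y_t,\dots,y_{t-\ell+1},u_{t-1},\dots,u_{t-\ell+1}),
\]
with zeros at negative times.

\begin{theorem}\label{thm:output}
There is an absolute constant $p_1$ with the following property. Let \eqref{eq:po} be $\nu$-conditioned, with $\|\xi_0\|\le\bar\xi$ and $\|d_t\|,\|e_t\|\le\bar d$ for known $\bar\xi>0$ and $\bar d\ge0$. Let $h\le(m\nu)^{-p_1}$. Run Algorithm~\ref{alg} on the history, with a balanced dither, $\eps=\eps_0$ and
\[
\ell=\lceil2\nu\log(4\nu^4/h^2)\rceil,\qquad \kappa=325\,\ell\nu^{16},\qquad \bar x=\nu^2\bar\xi+\bar d,\qquad \bar w=2\nu^4\bar d .
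\]
Then Theorem~\ref{thm:main}(b) holds, and $\|\xi_t\|\le s_t/h^2$ for all $t$. Moreover, for each $t\ge h^{-9}$, the time-invariant controller $u=-K_tx$ internally stabilizes \eqref{eq:po}.
\end{theorem}

Our last result removes the disturbance bound and allows model errors with arbitrarily long memory, in the sense of \cite{ghai}.

\begin{theorem}\label{thm:l2}
Let $h$ and the dither be as in Theorem~\ref{thm:main}. There is a supervised version of Algorithm~\ref{alg}, which is given no bound on the initial state or the disturbance, with the following property. Suppose that the plant is constant and lies in $\cP$. Suppose also that, for some $W$, we have $\|x_0\|\le W$ and
\begin{equation}\label{eq:l2}
\Big(\sum_{k\le t}\|w_k\|^2\Big)^{1/2}\le W+h^7\Big(\sum_{k\le t}\|(x_k,u_k)\|^2\Big)^{1/2}\qquad\text{for all }t .
\end{equation}
Then $\big(\sum_{t\ge0}\|(x_t,u_t)\|^2\big)^{1/2}\le e^{5T}W$.
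\end{theorem}

A small-gain argument based on this closed-loop gain would tolerate only model errors of size $e^{-5T}$, whereas the margin $h^7$ can be taken inverse-polynomial in $m$ and $\kappa$. Theorems~\ref{thm:output} and~\ref{thm:l2} are proved in Appendices~\ref{app:output} and~\ref{app:l2}.

\section{Conclusion and future work}

The discount factor in PG stabilization can be produced on the plant by the growth rate of the exploration. With unconstrained inputs and the stated prior bounds, online REINFORCE then stabilizes a stabilizable linear plant along one trajectory, in a time independent of the state dimension. It keeps the plant stable under slow drift and small model errors, and it extends to output feedback.

Several questions remain. The logarithm of our overshoot is a polynomial of high degree, while the lower bound of \cite{chen} is linear in $m$. We do not know the best exponent for a law that learns from a scalar cost. Our amplitude follows a fixed schedule and grows even when the plant is already stable. Driving it by the measured cost, in the spirit of the discount rule of \cite{zhao}, might give much smaller transients on easy plants. Finally, saturating actuators limit the available growth, and it is open which plants can then be learned before the limit is reached.

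\begin{thebibliography}{99}\small
\bibitem{averaging} B.~D.~O. Anderson, R.~R. Bitmead, C.~R. Johnson, P.~V. Kokotovi\'c, R.~L. Kosut, I.~M.~Y. Mareels, L.~Praly and B.~D. Riedle. \emph{Stability of Adaptive Systems: Passivity and Averaging Analysis}. MIT Press, 1986.
\bibitem{moore} B.~D.~O. Anderson and J.~B. Moore. Linear system optimisation with prescribed degree of stability. \emph{Proc. IEE}, 1969.
\bibitem{baxter} J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{J. Artificial Intelligence Research}, 2001.
\bibitem{cassel} A.~Cassel and T.~Koren. Online policy gradient for model free learning of linear quadratic regulators with $\sqrt T$ regret. \emph{ICML}, 2021.
\bibitem{chen} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{depersis} C.~De Persis and P.~Tesi. Formulas for data-driven control: stabilization, optimality, and robustness. \emph{IEEE Trans. Automatic Control}, 2020.
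\bibitem{elliott} H.~Elliott. Direct adaptive pole placement with application to nonminimum phase systems. \emph{IEEE Trans. Automatic Control}, 1982.
\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{ghai} U.~Ghai, X.~Chen, E.~Hazan and A.~Megretski. Robust online control with model misspecification. \emph{L4DC}, 2022.
\bibitem{goodwin} G.~C. Goodwin, P.~J. Ramadge and P.~E. Caines. Discrete-time multivariable adaptive control. \emph{IEEE Trans. Automatic Control}, 1980.
\bibitem{hu} Y.~Hu, A.~Wierman and G.~Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. \emph{NeurIPS}, 2022.
\bibitem{ioannou} P.~A. Ioannou and P.~V. Kokotovi\'c. Instability analysis and improvement of robustness of adaptive control. \emph{Automatica}, 1984.
\bibitem{kreisselmeier} G.~Kreisselmeier and M.~C. Smith. Stable adaptive regulation of arbitrary $n$th-order plants. \emph{IEEE Trans. Automatic Control}, 1986.
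\bibitem{lamperski} A.~Lamperski. Computing stabilizing linear controllers via policy iteration. \emph{IEEE CDC}, 2020.
\bibitem{liu} K.~Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
\bibitem{martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 1985.
\bibitem{middleton} R.~H. Middleton and G.~C. Goodwin. Adaptive control of time-varying linear systems. \emph{IEEE Trans. Automatic Control}, 1988.
\bibitem{moghaddam} A.~Neshaei Moghaddam, A.~Olshevsky and B.~Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210, 2025.
\bibitem{perdomo} J.~C. Perdomo, J.~Umenberger and M.~Simchowitz. Stabilizing dynamical systems via policy gradient methods. \emph{NeurIPS}, 2021.
\bibitem{toso} L.~F. Toso, L.~Ye and J.~Anderson. Learning stabilizing policies via an unstable subspace representation. Preprint, 2025.
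\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
\bibitem{zhangsof} A.~Zhang, M.~Chi, X.~Wang and L.~Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
\bibitem{rhpg} X.~Zhang and T.~Ba\c{s}ar. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144, 2023.
\bibitem{zhao} F.~Zhao, X.~Fu and K.~You. Learning stabilizing controllers of linear systems via discount policy gradient. arXiv:2112.09294, 2021.
\end{thebibliography}

\appendix

\section{Regularity of the cost and existence of the dither}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $\varrho\le1$, the matrix $M'=A'-B'K'$ is $\cO(1)$-Lipschitz in operator norm on the neighborhood. Choose $\varrho$ so that $\|M'-M\|\le1/(2S)$ there. The series $\Phi'=\sum_t(M')^tq^{t+1}$ equals $\sum_{j\ge0}(\Phi(M'-M))^j\Phi$. Hence $\|\Phi'\|_1\le2S$. For two points of the neighborhood, the resolvent identity gives
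\[
\|\Phi'-\Phi''\|_1\le4S^2\|M'-M''\| .
\]
Therefore the matrices
\[
P_{K'}=\sum_t\Phi_t'^\top(I+K'^\top K')\Phi'_t,\qquad \Sigma_{K'}=\sum_t\Phi'_tB'B'^\top\Phi_t'^\top
\]
are $\cO(1)$ and $\cO(1)$-Lipschitz in operator norm. The cost is the trace of an $m\times m$ matrix, and the gradient \eqref{eq:grad} has $m$ rows. Passing from the operator norm to the trace or the Frobenius norm thus costs at most a factor $m$. This proves the claims on $J$ and $\nabla J$.

The optimal gain $K^*$ of $\Theta$ lies in $\cT(\Theta)$, so
\[
J^*(\Theta')\le J(K^*;\Theta')\le J^*(\Theta)+\cO(\|\Theta'-\Theta\|).
\]
Exchanging $\Theta$ and $\Theta'$ gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dither}]
Fix the coordinates and the lags. Distinct lags are distinct modulo $N$, so the period average has the required expectation. Changing one of the $N$ vectors alters at most four terms, and hence changes the average by at most $8/N$. By McDiarmid's bounded-differences inequality, a deviation larger than $h^2$ has probability at most $2\exp(-Nh^4/32)=2e^{-1/(32h)}$. A union bound over the $m^4h^{-12}$ choices completes the proof.
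\end{proof}

\section{Extension to output feedback}\label{app:output}

We prove Theorem~\ref{thm:output}. Put $A_L=A-LC$, $A_F=A-BF$ and $\lambda=1-1/\nu$. The choice of $\ell$ gives $\lambda^{\ell/2}\le h^2/(4\nu^4)$. The quantity $\Lambda$ is polynomial in $m$, $\nu$ and $\log(1/h)$. For $p_1$ large enough, we therefore have \eqref{eq:h} and $\sqrt\lambda\le1-h$.

\emph{Step 1: the history satisfies Assumption~\ref{as:dist}.} Rewrite \eqref{eq:po} as
\begin{equation}\label{eq:obs}
\xi_{t+1}=A_L\xi_t+Ly_t+Bu_t+d_t-Le_t .
\end{equation}
Iterating gives
\begin{equation}\label{eq:arx}
y_{t+1}=\sum_{k=0}^{\ell-1}CA_L^k(Ly_{t-k}+Bu_{t-k})+w_t,
\end{equation}
where
\[
w_t=\sum_{k=\ell}^{t}CA_L^k(Ly_{t-k}+Bu_{t-k})+CA_L^{t+1}\xi_0+\sum_{k=0}^tCA_L^k(d_{t-k}-Le_{t-k})+e_{t+1}.
\]
Together with the shift of the stored values, \eqref{eq:arx} has the form \eqref{eq:sys}. Its pair $\Theta^{(\ell)}$ is constant and has norm at most $1+2\nu^4\le\kappa$.

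The $k$th term in the first sum of $w_t$ has norm at most $2\nu^3\lambda^k\|(x_{t-k},u_{t-k})\|$, and
\begin{equation}\label{eq:tail}
\sum_{k\ge\ell}2\nu^3\lambda^{k/2}\le4\nu^4\lambda^{\ell/2}\le h^2 .
\end{equation}
Since $\lambda^{k/2}\le(1-h)^k$, that sum is bounded by the last term of Assumption~\ref{as:dist}. The term in $\xi_0$ is at most $(1-h)^t\bar x$, and the noise terms total at most $\bar w$. Also $\|x_0\|=\|y_0\|\le\bar x$.

\emph{Step 2: $\Theta^{(\ell)}$ lies in $\cP$.} Let $\Phi_L=q(I-qA_L)^{-1}$ and $\Phi_F=q(I-qA_F)^{-1}$, and define
\[
\mathcal M=I-C\Phi_LL,\qquad \mathcal N=C\Phi_LB,\qquad \mathcal X=I+C\Phi_FL,\qquad \mathcal Y=-F\Phi_FL .
\]
The resolvent identity $\Phi_F-\Phi_L=\Phi_L(LC-BF)\Phi_F$ gives the usual B\'ezout identity $\mathcal M\mathcal X-\mathcal N\mathcal Y=I$. Moreover, $\|\mathcal X\|_1+\|\mathcal Y\|_1\le3\nu^4$.

Let $\mathcal M_\ell$ and $\mathcal N_\ell$ be the truncations at degree $\ell$. Each differs from the full series by at most $\nu^4\lambda^\ell$ in $\|\cdot\|_1$. Hence $\mathcal U=\mathcal M_\ell\mathcal X-\mathcal N_\ell\mathcal Y$ satisfies $\|\mathcal U-I\|_1\le3\nu^8\lambda^\ell\le1/2$, and $\|\mathcal U^{-1}\|_1\le2$.

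Take an arbitrary initial history $x_0$. The sequences $(y_t,u_t)_{t\ge0}$ form an undisturbed trajectory of $\Theta^{(\ell)}$ from $x_0$ exactly when $\mathcal M_\ell y-\mathcal N_\ell u=r$. Here $r_0$ is the first block of $x_0$, and $r_{t+1}$ collects the terms of the sum in \eqref{eq:arx} that have negative time index. Young's inequality gives $\|r\|_2\le3\nu^4\|x_0\|$. Thus
\[
y=\mathcal X\mathcal U^{-1}r,\qquad u=\mathcal Y\mathcal U^{-1}r
\]
is such a trajectory, and $\|y\|_2+\|u\|_2\le18\nu^8\|x_0\|$. Each output and each input occurs in at most $\ell$ stage costs. The total LQR cost is therefore at most
\[
\ell\big(\|x_0\|^2+\|y\|_2^2+\|u\|_2^2\big)\le\kappa\|x_0\|^2 .
\]
So $\Theta^{(\ell)}$ is stabilizable and its optimal value matrix has norm at most $\kappa$.

\emph{Step 3: conclusion.} Theorem~\ref{thm:main} now applies. Insert into \eqref{eq:obs} the bounds $\|(y_j,u_j)\|\le s_j/h$ and $s_{t-1-k}\le2\lambda^{-k/2}s_t$. This gives
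\[
\|\xi_t\|\le\nu\lambda^t\bar\xi+8\nu^3s_t/h+2\nu^3\bar d\le s_t/h^2 .
\]

Finally, fix a gain $K=K_t$ with $t\ge T$. Apply $u=-Kx$ with $d=e=0$, from any plant state and any controller memory. Equation \eqref{eq:arx} still holds, and the initial conditions contribute a summable sequence to $w$. By \eqref{eq:tail}, there is a finite $b$ such that, for every $j$,
\[
\sum_{k\le j}\|w_k\|\le b+h^2(\Gamma+2)\sum_{k\le j}\|x_k\| .
\]
On the other hand, Theorem~\ref{thm:main}(a) gives $\sum_{k\le j}\|x_k\|\le2S(\|x_0\|+\sum_{k\le j}\|w_k\|)$. Since $2S(\Gamma+2)h^2\le1/2$, the history and the input are summable. Then \eqref{eq:obs} shows that $\xi_k\to0$, which proves internal stability. \qed

\section{Extension to disturbances of unknown energy}\label{app:l2}

We prove Theorem~\ref{thm:l2}. As in \cite{ghai}, the supervisor restarts the learner whenever the observed energy exceeds a budget. Define the nondecreasing quantity
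\[
\cE_t=\Big(\|x_t\|^2+\sum_{k<t}\|(x_k,u_k)\|^2\Big)^{1/2},
\]
and put $G=e^{2T}$. The supervisor applies $u_t=0$ while $\cE_t=0$. After that it works in epochs.

Let $\cE$ be the value of $\cE_t$ at the start of an epoch. The epoch runs Algorithm~\ref{alg} for $T$ steps with $\bar x=\cE$ and $\bar w=0$, and then applies $u=-K_Tx$. When an input is computed, any gain of Frobenius norm above $\Gamma+1$ is replaced by zero. A new epoch starts at the first time that $\cE_t>G\cE$.

\emph{An epoch with $\cE\ge W$ never ends.} Count time from the start of the epoch. For $t<T$ the amplitude is nondecreasing and $s_0=\cE/h^2$. Hence \eqref{eq:l2} gives
\[
\|w_t\|\le W+h^7\cE+h^7\sqrt T\,s_t\max_{k\le t}\|(z_k,v_k)\|\le2h^2s_{t+1}\Big(1+\max_{k\le t}\|(z_k,v_k)\|\Big).
\]
This implies \eqref{eq:omega} for $\omega_t=w_t/s_{t+1}$. The conclusion of Lemma~\ref{lem:track} at time $t$ uses \eqref{eq:omega} only before $t$, because later disturbances can be set to zero. By induction over $t\le T$, no gain is replaced, and
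\[
\cE_t\le\big(1+\sqrt{T+1}\,h^{-3}e^T\big)\cE\le h^{-8}e^T\cE\le G\cE .
\]
The lemma also gives $\|K_T\|_F\le\Gamma+1$ and $\sum_j\|(A-BK_T)^j\|\le2S$.

Let $t>T$, and suppose that the epoch has not ended before $t$. Put $X=(\sum_{k=T}^t\|x_k\|^2)^{1/2}$. Young's inequality and \eqref{eq:l2} yield
\[
X\le2S(\cE_T+W+h^7\cE_t),\qquad \cE_t\le\cE_T+(\Gamma+2)X .
\]
Since $2S(\Gamma+2)h^7\le1/2$ and $W\le\cE_T$, we get $\cE_t=\cO(\cE_T)\le h^{-9}e^T\cE\le G\cE$. So the epoch does not end at $t$.

\emph{Every epoch starts with $\cE=\cO(GW)$.} The first epoch starts at the first nonzero state, whose norm is at most $W$. Suppose that an epoch ends at time $t$. By the first part it had $\cE<W$, so $\cE_{t-1}\le GW$. The bound on the applied gain gives
\[
\|u_{t-1}\|\le(\Gamma+1)GW+\sqrt m\,e^Th^{-2}W=\cO(GW).
\]
Then \eqref{eq:sys} and \eqref{eq:l2} give $\|x_t\|=\cO(GW)$, and hence $\cE_t=\cO(GW)$.

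Within each epoch we have $\cE_t\le G\cE$. Therefore $\sup_t\cE_t=\cO(G^2W)\le e^{5T}W$. \qed

\end{document}
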